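# Gaussian Belief Trajectory Optimization Is Bayes-Optimal in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Trajectory optimizers for Gaussian process (GP) dynamics replace the posterior over trajectories by a Gaussian belief, and the optimal learning controller by linear feedback. We prove that, with a suitable belief recursion, both replacements are asymptotically lossless. Consider a system with $n$ states, a fixed horizon, quadratic cost, and a squared exponential GP model trained on $N$ adaptively collected transitions. If $N=o(n^2)$, the Bayes-optimal cost over all nonlinear, history-dependent policies equals the minimum of a deterministic, closed-form problem in Gaussian belief space, up to a vanishing error. Its minimizers are nearly Bayes-optimal, and so is linear state feedback with memory. Noise, model uncertainty, and nonlinearity may all be of order one. The threshold is sharp: when $N$ is proportional to $n^2$, linear feedback can lose a constant. The recursion also predicts trajectories with an explicit error bound that decreases with the dimension, whereas standard moment matching keeps an error of order one.**

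***Index Terms*— Bayesian reinforcement learning, belief space, dual control, Gaussian processes, stochastic localization, trajectory optimization.**

## I. Introduction

Model-based reinforcement learning (RL) with a probabilistic model has a natural ideal, the policy with the least posterior expected cost. This policy must account for what it will learn while it acts. Finding it is Feldbaum's dual control problem [1]. For a Gaussian process (GP) model, its Bellman equation is posed on a space of distributions over functions.

Practical methods solve a smaller problem. Probabilistic differential dynamic programming (PDDP), due to Pan, Boutselis, and Theodorou [2], propagates a Gaussian belief by moment matching, as PILCO does [3]. It optimizes the resulting deterministic system and returns a linear feedback law. Its authors note that the belief need not be the true posterior, and that their inference has no error bound, while quadrature methods that have one suffer from the curse of dimensionality. They also note that a linear policy might be restrictive [2, Secs. III-A2, V-B, VI, and Remark 4]. These observations lead to one question: how much does Gaussian belief optimization lose against the Bayes-optimal controller?

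We answer this question in high dimension, for a fixed horizon. Let $n$ be the state dimension, $N$ the number of training transitions, and $\varepsilon\approx\sqrt{n+N}/n$ up to a logarithm. The results are as follows.

1) A closed-form Gaussian recursion matches the true posterior trajectory law to within $O(\varepsilon^{1/2})$, uniformly over feedback laws with bounded offsets and gains (Theorem 1).
2) Minimizing its cost gives the Bayes-optimal value, and a policy attaining it, to within $O(\varepsilon^{1/6})$. The comparison is with all policies (Theorem 2).
3) Linear state feedback with memory is therefore asymptotically Bayes-optimal when $N=o(n^2)$ (Corollary 1). This can fail when $N\ge\delta n^2$, for any fixed $\delta>0$ (Theorem 3).
4) The deterministic problem retains active exploration. The usual moment matching recursion gives the wrong limit and a suboptimal policy (Section V).

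The main difficulty is that an arbitrary policy can make the trajectory far from Gaussian, and the learned model need not be close to any one affine map. We show that revealing a little more than $\sqrt{n+N}$ nats about the trajectory makes the model nearly affine under the conditional law. Revealing $o(n)$ nats barely moves the driving noise. Both can be arranged when $N=o(n^2)$.

Section II formulates the problem. Section III develops the inference scheme. Section IV proves the control results and discusses earlier work. Section V gives the lower bound and two examples, and Section VI discusses limitations.

## II. Preliminaries

### A. Problem Formulation

Let $x_k\in\mathbb R^n$, $n\ge2$, be the state, $u_k\in\mathbb R^m$ the control, and $z_k=(x_k,u_k)$. A trajectory is $z=(z_1,\dots,z_H)$. The initial state is known, and

$$x_{k+1}=A_kz_k+b_k+c_kf(z_k)+\sigma\xi_k,\qquad 1\le k<H,\tag{1}$$

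with independent $\xi_k\sim\mathcal N(0,I/n)$. The affine part and the switches $c_k\in\{0,1\}$ are known. A step with $c_k=0$ and $A_k=0$ is a reset, so (1) also covers random initial states and learning over several trials.

The coordinates of $f$ are independent centered GPs with covariance $\mathbf k/n$, where

$$\mathbf k(y,y')=\sigma_f^2\exp\big(-\tfrac12|y-y'|_W^2\big),\qquad \langle a,b\rangle_W=a^{\mathsf T}W^{-1}b .$$

The matrix $W^{-1}\succeq0$ may be singular. With this normalization, the noise and $f$ each move the state by a distance of order one, which may be comparable to a length scale.

The training data are $Y_i=f(Z_i)+\sigma\xi_i'$, $i\le N$, with fresh noise $\xi_i'\sim\mathcal N(0,I/n)$. Each $Z_i$ may be any function of the earlier data and of independent randomness. This includes rollouts under any exploration strategy.

A *policy* chooses $u_k$ from the data, the history up to $x_k$, and a private random seed. Its cost is

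$$J(\pi)=\mathbb E[\mathcal L(z)\mid\text{data}],\qquad \mathcal L(z)=\sum_{k=1}^H(x_k-x_k^{\rm goal})^{\mathsf T}\mathbf Q_k(x_k-x_k^{\rm goal})+u_k^{\mathsf T}\mathbf R_ku_k .$$

One function $f$, drawn from the posterior, acts at all time steps. The *Bayes-optimal value* is $V^*=\inf_\pi J(\pi)$.

*Assumption 1:* For some $\kappa\ge1$, the numbers $m/n$, $|x_1|$, $|b_k|$, $|x_k^{\rm goal}|$, $\|A_k\|$, $\|W^{-1}\|$, $\sigma_f$, $\sigma$, and $1/\sigma$ are at most $\kappa$. Also $0\preceq\mathbf Q_k\preceq\kappa I$ and $\kappa^{-1}I\preceq\mathbf R_k\preceq\kappa I$.

Constants $C$ depend only on $\kappa$ and $H$, and constants $C_R$ also on a radius $R$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm.

### B. Important Definitions

*Definition 1:* Let $\mathbf K=(\mathbf k(Z_i,Z_j))_{i,j\le N}$. The effective sample size and the error parameters are

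$$N_{\rm eff}=\|\mathbf K(\mathbf K+\sigma^2I)^{-1}\|_F^2\le N,\qquad \varepsilon_0=\frac{\sqrt{n+N_{\rm eff}}}{n},\qquad \varepsilon=\varepsilon_0\log\frac e{\varepsilon_0}.$$

Statements involving these parameters assume $\varepsilon_0\le1$. Then $n^{-1/2}\le\varepsilon_0\le\varepsilon\le1$.

We will use three standard facts about a Gaussian vector $X$. The first is concentration,

$$\mathbb P\big(|X|>\|X\|_{L^2}+1\big)\le\exp\big(-1/(2\|\operatorname{Cov}X\|)\big).\tag{2}$$

The second is the Poincaré inequality $\operatorname{Var}h(X)\le\|\operatorname{Cov}X\|\,\mathbb E|\nabla h(X)|^2$. The third is Talagrand's inequality [4]: the squared 2-Wasserstein distance from a law $\nu$ to $\mathcal N(0,I/n)$ is at most $\frac2n\mathrm{KL}(\nu\,\|\,\mathcal N(0,I/n))$.

## III. Probabilistic Model Learning and Inference

### A. The Posterior in Feature Space

Define the feature maps

$$\chi(y)=\bigoplus_{j\ge0}\frac{(W^{-1/2}y)^{\otimes j}}{\sqrt{j!}},\qquad \phi(y)=\sigma_fe^{-|y|_W^2/2}\chi(y),$$

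and work in their closed linear span. Then $\langle\chi(y),\chi(y')\rangle=e^{\langle y,y'\rangle_W}$ and $\langle\phi(y),\phi(y')\rangle=\mathbf k(y,y')$. Differentiating $\mathbf k$ on the diagonal shows that $\phi$ and its first three derivatives have operator norm at most $C$ everywhere.

Put

$$Th=(\mathbf K+\sigma^2I)^{-1/2}\big(\langle\phi(Z_i),h\rangle\big)_{i\le N},\qquad M=[Y_1\cdots Y_N](\mathbf K+\sigma^2I)^{-1/2}T.$$

The posterior has mean $\bar f$ and coordinate covariance $\mathbf k_N/n$, where

$$\bar f=M\phi,\qquad \mathbf k_N(y,y')=\langle\phi(y),(I-T^*T)\phi(y')\rangle .$$

Moreover $\|T\|\le1$ and $\|T^*T\|_F^2=N_{\rm eff}$. For $\rho\in[0,1]$, define the residual of a damped linearization,

$$r(y,\mu,\rho)=\phi(y)-\rho\,[\phi(\mu)+D\phi(\mu)(y-\mu)].$$

*Lemma 1:* With probability at least $1-Ce^{-n}$ over the training data, both of the following hold.

a) $\|D^j\bar f(y)\|\le C(1+|y|)$ for all $y$ and $j=0,1,2$.

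b) For all $R\ge1$, $|y|,|\mu|\le R$, $\rho\in[0,1]$, and $\eta\in(0,1]$, the vector $r=r(y,\mu,\rho)$ satisfies

$$|Mr|^2\le C_R\,(|Tr|^2+\eta^2)\log(e/\eta).$$

The proof is in the Appendix. We call such data *regular*, and fix regular data through the end of Section IV. Part a) implies

$$|\bar f(y)-\bar f(y')|\le C_R|y-y'|\quad\text{for all } y\text{ and all }|y'|\le R.\tag{3}$$

Indeed, use the derivative bound when $|y-y'|\le1$ and the growth bound otherwise.

### B. Exact Trajectory Distribution

Let $d_k=x_{k+1}-A_kz_k-b_k-c_k\bar f(z_k)$ be the one-step prediction error. Define

$$S(z)_{jk}=\sigma^2\delta_{jk}+c_jc_k\mathbf k_N(z_j,z_k),\qquad j,k<H,$$

and let $L(z)$ be its lower Cholesky factor. Conditioning the GP on the transitions one at a time gives, as in [5],

$$d_k=(L(z)w)_k:=\sum_{j\le k}L(z)_{kj}w_j .\tag{4}$$

The normalized innovations $w_1,\dots,w_{H-1}$ are independent $\mathcal N(0,I/n)$ vectors. We denote their joint law by $\gamma$.

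Choosing inputs from past observations does not change Gaussian conditioning, so (4) holds under every policy. Row $k$ of $L(z)$ depends only on $z_1,\dots,z_k$. A deterministic policy therefore defines a map $w\mapsto z(w)$ in which $z_k$ depends only on $w_{<k}$. These innovations can be computed from the history.

### C. Approximate Inference via Damped Linearization

Consider any random trajectory $z$ with mean $\mu$ and covariance $\Sigma$. Put

$$a_k=z_k-\mu_k,\qquad \tau_{jk}=\mathbb E\langle a_j,a_k\rangle_W,\qquad \rho_k=e^{-\tau_{kk}/2}.$$

We approximate $\bar f$ at time $k$ by the affine map

$$\tilde f_k(y)=\rho_k[\bar f(\mu_k)+D\bar f(\mu_k)(y-\mu_k)],\tag{5}$$

and $S(z)$ by the constant matrix

$$\hat S_{jk}=\sigma^2\delta_{jk}+c_jc_k\rho_j\rho_k\Big[\mathbf k_N(\mu_j,\mu_k)+\mathbb E\,a_j^{\mathsf T}\nabla_1\nabla_2^{\mathsf T}\mathbf k_N(\mu_j,\mu_k)\,a_k+\mathbf k(\mu_j,\mu_k)(e^{\tau_{jk}}-1-\tau_{jk})\Big].\tag{6}$$

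Both depend only on $(\mu,\Sigma)$. The three terms in brackets describe uncertainty about the value, the Jacobian, and the higher derivatives of $f$. The last term uses the prior kernel.

The first two terms form Gram matrices, and the third is positive semidefinite by the Schur product theorem. For $j=k$ the bracket is at most $\sigma_f^2e^{\tau_{kk}}$. Thus $\hat S$, like $S(z)$, lies between $\sigma^2I$ and $(\sigma^2+H\sigma_f^2)I$. The Cholesky map is smooth, hence Lipschitz, on this compact convex set. In particular, $L(z)$ is bounded and Lipschitz in $z$.

Let $\hat L$ be the Cholesky factor of $\hat S$. Define the local model and its error by

$$\ell_k(y)=A_ky+b_k+c_k\tilde f_k(y),\qquad \mathcal E(z)=\|S(z)-\hat S\|_F+\sum_k|\bar f(z_k)-\tilde f_k(z_k)|.$$

The next two lemmas bound $\mathcal E$ without assuming that $z$ is Gaussian. Write

$$q(y,\mu)=\chi(y)-\chi(\mu)-D\chi(\mu)(y-\mu).$$

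*Lemma 2:* Let $(y,\mu)$ be any pair of random vectors in $\mathbb R^{n+m}$. Put $a=y-\mu$ and $\mathcal A=\{|y|,|\mu|\le R\}$, and let primes denote an independent copy. Then

$$\mathbb E\big[|Tq(y,\mu)|^2\mathbf 1_{\mathcal A}\big]\le C_R\sqrt{N_{\rm eff}}\,\Big(\mathbb E\big[\langle a,a'\rangle_W^4+\langle a,\mu'\rangle_W^4\langle\mu,a'\rangle_W^4\big]\Big)^{1/2}.$$

*Proof:* Put $\alpha_1=\langle a,\mu'\rangle_W$, $\alpha_2=\langle\mu,a'\rangle_W$, $\alpha_3=\langle a,a'\rangle_W$, and $\Phi(t,t')=\langle\mu+ta,\mu'+t'a'\rangle_W$. Taylor's formula in each argument gives

$$\langle q,q'\rangle=\int_0^1\!\!\int_0^1(1-t)(1-t')\,e^{\Phi}\big(2\alpha_3^2+4\alpha_3\Phi_t\Phi_{t'}+\Phi_t^2\Phi_{t'}^2\big)\,dt\,dt',$$

where $\Phi_t=\alpha_1+t'\alpha_3$ and $\Phi_{t'}=\alpha_2+t\alpha_3$. On $\mathcal A\cap\mathcal A'$ we have $|\Phi_t\Phi_{t'}|\le|\alpha_1\alpha_2|+C_R|\alpha_3|$. Hence $|\langle q,q'\rangle|\le C_R(\alpha_3^2+\alpha_1^2\alpha_2^2)$ there. By the Cauchy–Schwarz inequality,

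$$\mathbb E\big[|Tq|^2\mathbf 1_{\mathcal A}\big]=\big\langle T^*T,\ \mathbb E[q\otimes q\,\mathbf 1_{\mathcal A}]\big\rangle\le\|T^*T\|_F\big(\mathbb E[\langle q,q'\rangle^2\mathbf 1_{\mathcal A\cap\mathcal A'}]\big)^{1/2},$$

which proves the claim. □

Define the summary vector

$$\Psi(z)=\big(z,\ (\langle z_j,z_k\rangle_W)_{j,k},\ (\mathbf k_N(z_j,z_k))_{j,k}\big).$$

*Lemma 3:* Let $z$ be a random trajectory with $\mathbb E|z|^2\le R^2$. Put $s=\|\operatorname{Cov}\Psi(z)\|$ and

$$\beta=\sum_k\mathbb E\big[|Tq(z_k,\mu_k)|^2\mathbf 1_{|z|\le R+1}\big]+\mathbb E\big[(1+|z|^2)\mathbf 1_{|z|>R+1}\big].$$

Then $\mathbb E\,\mathcal E(z)^2\le C_R(\beta+s+\varepsilon_0^2)\log(e/\varepsilon_0)$.

*Proof:* Each $\langle\mu_j,a_k\rangle_W$ has $L^2$ norm at most $C_R\sqrt s$. Expanding $\langle z_j,z_k\rangle_W$ gives the same bound for $\langle a_j,a_k\rangle_W-\tau_{jk}$. From the definitions,

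$$\phi(z_k)=e^{-\langle\mu_k,a_k\rangle_W-|a_k|_W^2/2}\big[(1+\langle\mu_k,a_k\rangle_W)\phi(\mu_k)+D\phi(\mu_k)a_k\big]+\sigma_fe^{-|z_k|_W^2/2}q(z_k,\mu_k).$$

Let $r_k=r(z_k,\mu_k,\rho_k)$. On $\{|z|\le R+1\}$ it follows that

$$|Tr_k|\le\sigma_f|Tq(z_k,\mu_k)|+C_R\big(|\langle\mu_k,a_k\rangle_W|+\big||a_k|_W^2-\tau_{kk}\big|\big).$$

Off this event, $|Tr_k|+|Mr_k|\le C_R(1+|z|)$. Therefore $\mathbb E|Tr_k|^2\le C_R(\beta+s)$. Since $\bar f(z_k)-\tilde f_k(z_k)=Mr_k$, Lemma 1b) with $\eta=\varepsilon_0$ bounds the second part of $\mathcal E$.

For the first part, let $\tilde\phi_k=\phi(z_k)-r_k$ and $\Delta=\mu_j-\mu_k$. The variable $|z_j-z_k|_W^2$ has mean $|\Delta|_W^2+\tau_{jj}+\tau_{kk}-2\tau_{jk}$ and variance at most $Cs$. Thus

$$\mathbb E\,\mathbf k(z_j,z_k)=\rho_j\rho_k\mathbf k(\mu_j,\mu_k)e^{\tau_{jk}}+O(\sqrt s).$$

Differentiating the kernel and using $\mathbb Ea_k=0$ gives

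$$\mathbb E\langle\tilde\phi_j,\tilde\phi_k\rangle=\rho_j\rho_k\mathbf k(\mu_j,\mu_k)\big(1+\tau_{jk}-\mathbb E[\langle\Delta,a_j\rangle_W\langle\Delta,a_k\rangle_W]\big).$$

The last expectation is at most $C_R\sqrt s$ in absolute value. Next, replace $T\phi(z_k)$ by $T\tilde\phi_k$ in the formula for $\mathbf k_N$. Up to an error $C_R\sqrt{\beta+s}$, this shows that $\mathbb E\,\mathbf k_N(z_j,z_k)$ equals

$$\mathbb E\,\mathbf k(z_j,z_k)-\mathbb E\langle\tilde\phi_j,\tilde\phi_k\rangle+\mathbb E\langle\tilde\phi_j,(I-T^*T)\tilde\phi_k\rangle .$$

The last term is exactly $\rho_j\rho_k$ times the first two terms in the bracket of (6). The other two give the third, up to $C_R\sqrt s$. Hence $\|\mathbb ES(z)-\hat S\|_F\le C_R\sqrt{\beta+s}$. Finally, each entry of $S(z)$ has variance at most $s$. □

## IV. Probabilistic Trajectory Optimization

### A. Control Policy and Belief Dynamics

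For $\Gamma\ge1$, let $\Pi_\Gamma$ consist of the policies $\pi=(v,G)$ given by

$$u_k=v_k+\sum_{j<k}G_{kj}d_j,\qquad\|G_{kj}\|\le\Gamma.\tag{7}$$

This is affine disturbance feedback [6], applied to the prediction errors. Put $|\pi|^2=|v|^2+n^{-1}\sum_{j<k}\|G_{kj}\|_F^2$.

The *belief process* of $\pi$ is the Gaussian trajectory $\hat z$ defined by $\hat x_1=x_1$ and

$$\hat u_k=v_k+\sum_{j<k}G_{kj}(\hat Lw)_j,\qquad \hat x_{k+1}=\ell_k(\hat z_k)+(\hat Lw)_k .\tag{8}$$

Here $\ell_k$ and $\hat L$ are computed from the moments of $\hat z$ itself. The recursion is explicit, because $\ell_k$ and row $k$ of $\hat L$ involve only the moments of $\hat z_1,\dots,\hat z_k$. In terms of means and fluctuations,

$$\mu^x_{k+1}=A_k\mu_k+b_k+c_k\rho_k\bar f(\mu_k),\qquad a^x_{k+1}=\big(A_k+c_k\rho_kD\bar f(\mu_k)\big)a_k+(\hat Lw)_k .$$

So the mean and the joint covariance of the past evolve deterministically.

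### B. Optimization Criterion

The belief cost is

$$\hat J(\pi)=\mathbb E\mathcal L(\hat z)=\mathcal L(\mu)+\sum_k\operatorname{tr}\big(\operatorname{diag}(\mathbf Q_k,\mathbf R_k)\,\Sigma_{kk}\big).\tag{9}$$

It is a smooth function of $(v,G)$. Evaluating it takes a number of operations polynomial in $n$, $N$, and $H$, with no sampling or quadrature.

Since $\hat S\succeq\sigma^2I$ and $\mathbf R_k\succeq I/\kappa$, we have $\hat J(\pi)\ge|\pi|^2/C$. Hence $\hat J$ attains its minimum on $\Pi_\Gamma$.

### C. Theoretical Analysis

We first show that a Gaussian process that nearly satisfies (8) is close to a trajectory of the true system.

*Lemma 4:* Let $(\hat z,w,v)$ be jointly Gaussian, with $w\sim\gamma$, $v$ independent of $w$, and $\hat x_1=x_1$. Compute $\ell_k$, $\hat L$, and $\mathcal E$ from the moments $(\mu,\Sigma)$ of $\hat z$. Let $G$ satisfy $\|G_{kj}\|\le\Gamma$, and suppose that

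$$\mathbb E|\hat z|^2+\mathbb E|v|^2+n^{-1}\textstyle\sum_{j<k}\|G_{kj}\|_F^2\le R^2 .$$

Let $p$ be the vector of differences between the two sides of the equations in (8). Let $z$ be the true trajectory (4) under $(v,G)$, driven by $w$. With $\zeta^2=\varepsilon(1+n\|\Sigma\|_F^2)$, we have $\|\mathcal E(\hat z)\|_{L^2}\le C_R\zeta$ and

$$\|z-\hat z\|_{L^2}+|\mathbb E\mathcal L(z)-\mathbb E\mathcal L(\hat z)|\le C_R(\|p\|_{L^2}+\zeta+\Gamma\varepsilon).$$

*Proof:* For independent $a,a'\sim\mathcal N(0,\Sigma_{kk})$, we have $\mathbb E\langle a,a'\rangle_W^4\le C\|\Sigma\|_F^4$ and $\mathbb E\langle a,\mu_k\rangle_W^4\le C_R\|\Sigma\|^2$. Lemma 2 and (2) therefore give $\beta\le C_R(\sqrt{N_{\rm eff}}\|\Sigma\|_F^2+\|\Sigma\|)$. The Poincaré inequality gives $s\le C_R\|\Sigma\|$. Also $\sqrt{N_{\rm eff}}\le n\varepsilon_0$ and

$$\|\Sigma\|\le\|\Sigma\|_F\le n^{-1/2}(1+n\|\Sigma\|_F^2)\le\varepsilon_0(1+n\|\Sigma\|_F^2).\tag{10}$$

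The bound on $\mathcal E(\hat z)$ now follows from Lemma 3.

Let $\mathcal G$ be the event that $|\hat z|\le R+1$, all $|w_l|\le2$, and all $|G_{kj}w_l|\le R+1$. By (2) and (10),

$$\mathbb P(\mathcal G^c)^{1/4}\le C(\|\Sigma\|^{1/2}+\Gamma/\sqrt n)\le C(\zeta+\Gamma\varepsilon).$$

Put $\delta_k=\sum_{j\le k}|z_j-\hat z_j|$, so that $\delta_1\le|p|$. For $l\le j\le k$,

$$|L(z)_{jl}-\hat L_{jl}|\le|L(z)_{jl}-L(\hat z)_{jl}|+|L(\hat z)_{jl}-\hat L_{jl}|\le C(\delta_k+\mathcal E(\hat z)).$$

Subtract (8) from the true state and control equations. These scalar differences multiply only the vectors $w_l$ and $G_{k+1,j}w_l$, which are bounded on $\mathcal G$. Together with (3), this gives

$$\delta_{k+1}\le C_R(\delta_k+\mathcal E(\hat z)+|p|)\quad\text{on }\mathcal G.$$

Thus $|z-\hat z|\le C_R(\mathcal E(\hat z)+|p|)$ on $\mathcal G$.

By Lemma 1a), $|z|\le C(1+|v|+|w|+\sum|G_{kj}w_l|)$ everywhere. So $z$ and $\hat z$ have fourth moments at most $C_R$, and $\mathcal G^c$ contributes at most $C_R\mathbb P(\mathcal G^c)^{1/4}$ to $\|z-\hat z\|_{L^2}$. The cost bound follows from $|\mathcal L(z)-\mathcal L(\hat z)|\le C(1+|z|+|\hat z|)|z-\hat z|$. □

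*Theorem 1 (Prediction):* Under Assumption 1, for regular data and every $\pi\in\Pi_\Gamma$ with $|\pi|\le R$, the true trajectory and the belief process satisfy

$$\|z-\hat z\|_{L^2}+|J(\pi)-\hat J(\pi)|\le C_R\,\Gamma\sqrt\varepsilon .$$

*Proof:* Lemma 1a) and induction in (8) bound $|\mu|$, all $\|D\bar f(\mu_k)\|$, and $\operatorname{tr}\Sigma$ by $C_R$. They also show that $\hat z-\mu$ is a linear function of $w$ with operator norm at most $C_R\Gamma$. Hence $n\|\Sigma\|_F^2\le n\|\Sigma\|\operatorname{tr}\Sigma\le C_R\Gamma^2$. Apply Lemma 4 with $p=0$. □

We now turn to arbitrary policies. The next lemma splits the trajectory law into components on which the local model is accurate.

*Lemma 5:* Let $\pi$ be any policy of finite cost, and let $1\le\Gamma\le n$. There are a deterministic policy, with trajectory map $z(w)$, and a random law $\nu_\theta$ for $w$ with the following properties. Under $\nu_\theta$, $|w|+|z|\le C$ almost surely. If $\mathbb E_\theta$, $\Sigma_\theta$, and $\mathcal E_\theta$ refer to the law of $z(w)$ under $\nu_\theta$, then

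$$\mathbb E\,\mathbb E_\theta\mathcal L(z)\le J(\pi)+C/n,\qquad \mathbb E\,\mathrm{KL}(\nu_\theta\|\gamma)\le Cn/\Gamma,\tag{11}$$

$$\mathbb E\|\Sigma_\theta\|_F^2\le C\Gamma/n,\qquad \mathbb E\,\mathbb E_\theta\mathcal E_\theta(z)^2\le C\Gamma\varepsilon.\tag{12}$$

*Proof:* *Step 1: bounding the trajectory.* Fixing a favorable seed makes $\pi$ deterministic without raising its cost. By Lemma 1a), using zero control from time $k$ onward has conditional expected remaining cost at most

$$U_k=C(1+|x_k|^2+|w_{<k}|^2).$$

Switch permanently to zero control the first time $\pi$ proposes a control with $u_k^{\mathsf T}\mathbf R_ku_k>U_k$. This does not raise the cost. By induction, the modified policy has $|z(w)|\le C(1+|w|)$.

Let $\nu$ be $\gamma$ conditioned on $|w|^2\le2H$. By Chebyshev's inequality, this event has probability at least $1-1/(4n)$. Thus $z$ and $\Psi(z)$ are bounded by $C$ under $\nu$. Moreover $\mathrm{KL}(\nu\|\gamma)\le1$ and $\mathbb E_\nu\mathcal L\le J(\pi)+C/n$.

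*Step 2: revealing a noisy summary.* Put $t=n/\Gamma$ and draw $w\sim\nu$. Independently, draw $\alpha$ uniformly from $[1,2]$ and a standard Gaussian vector $g$. Let

$$\theta=\big(\alpha,\ \Psi(z(w))+g/\sqrt{\alpha t}\big),$$

and let $\nu_\theta$ be the conditional law of $w$ given $\theta$. We use Eldan's decomposition theorem [7] in the form of [8, Theorem 1], with noise covariance $I/t$. For this observation of any bounded random vector $\Psi$, it bounds the mutual information and the conditional covariance by

$$I(\theta;\Psi)\le\tfrac12\log\det(I+2t\operatorname{Cov}\Psi),\qquad t\,\mathbb E\big[\operatorname{Cov}(\Psi\mid\theta)^2\big]\preceq\operatorname{Cov}\Psi .$$

Since $\operatorname{tr}\operatorname{Cov}\Psi\le C$, we obtain $I(\theta;w)=I(\theta;\Psi)\le Ct$ and $\mathbb E\|\operatorname{Cov}(\Psi\mid\theta)\|_F^2\le C/t$. The identity $\mathbb E\,\mathrm{KL}(\nu_\theta\|\gamma)=I(\theta;w)+\mathrm{KL}(\nu\|\gamma)$ completes (11). The first bound in (12) holds because $z$ is a subvector of $\Psi$.

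*Step 3: accuracy of the local model.* Let $\mu=\mathbb E[z\mid\theta]$ and $a=z-\mu$. If $g_z$ is the block of $g$ added to $z$, then

$$a=-(g_z-\mathbb E[g_z\mid\theta])/\sqrt{\alpha t}.$$

Conditional expectation is a contraction in $L^4$. Hence, for every fixed vector $h$,

$$\mathbb E\langle a,h\rangle^4\le48|h|^4/t^2.\tag{13}$$

Apply Lemma 2 to the random pair $(z_k,\mu_k)$. Its independent copy has its own observation $\theta'$. We may therefore condition on that copy and use (13), which gives

$$\mathbb E|Tq(z_k,\mu_k)|^2\le C\sqrt{N_{\rm eff}}/t\le C\Gamma\varepsilon_0.$$

Now apply Lemma 3 under each $\nu_\theta$, taking for $R$ the almost sure bound on $|z|$. The tail term in $\beta$ vanishes, so $\mathbb E\beta\le C\Gamma\varepsilon_0$. Also $\mathbb Es\le Ct^{-1/2}\le C\Gamma\varepsilon_0$. This proves the second bound in (12). □

The observation $\theta$ depends on the whole trajectory, so no controller can use it. Nevertheless, each component can be imitated by a causal policy.

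*Lemma 6:* There is a constant $R_1=R_1(\kappa,H)$ such that, for $1\le\Gamma\le\varepsilon^{-1/2}$,

$$J_\Gamma:=\inf\{J(\pi):\pi\in\Pi_\Gamma,\ |\pi|\le R_1\}\le V^*+C\Gamma^{-1/2}.$$

*Proof:* Apply Lemma 5 to an arbitrary policy $\pi$ of finite cost. Fix $\theta$, and compute $\ell_k$ and $\hat L$ from the moments of $z$ under $\nu_\theta$.

*Step 1: restoring Gaussian noise.* Couple $w\sim\nu_\theta$ with $w'\sim\gamma$ one block at a time, following Marton [9]. Given $(w_{<k},w'_{<k})$, use an optimal quadratic coupling of $\nu_\theta(dw_k\mid w_{<k})$ with $\mathcal N(0,I/n)$. Talagrand's inequality and the chain rule for relative entropy give

$$\mathbb E_\theta|w-w'|^2\le\tfrac2n\mathrm{KL}(\nu_\theta\|\gamma).$$

By construction, $w'_{\ge k}$ is independent of $w_{<k}$, and hence of $z_k$. From (4),

$$x_{k+1}-\ell_k(z_k)-(\hat Lw')_k=c_k(\bar f-\tilde f_k)(z_k)+((L(z)-\hat L)w)_k+(\hat L(w-w'))_k.\tag{14}$$

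Since $|w|\le C$, the second moment of (14) is at most $C(\mathbb E_\theta\mathcal E_\theta^2+\mathrm{KL}(\nu_\theta\|\gamma)/n)$.

*Step 2: making the trajectory Gaussian.* Let $(\hat z,\hat w)$ be the Gaussian vector with the same mean and covariance as $(z,w')$. Then $\hat w\sim\gamma$, $\hat x_1=x_1$, and $\mathbb E\mathcal L(\hat z)=\mathbb E_\theta\mathcal L(z)$. The objects $\ell_k$ and $\hat L$ are unchanged, since they depend only on moments. The left side of (14) is affine in $(z,w')$, so its second moment is also unchanged.

Regress $\hat u_k$ on $\hat w$. It is uncorrelated with $\hat w_{\ge k}$, so

$$\hat u_k=v_k+\sum_{j<k}B_{kj}\hat w_j=v_k+\sum_{j<k}G^0_{kj}(\hat L\hat w)_j,\qquad G^0_{kj}=\sum_{j\le l<k}B_{kl}(\hat L^{-1})_{lj}.$$

Here $v$ is Gaussian and independent of $\hat w$, with $\mathbb E|v|^2\le C$ and $\|\operatorname{Cov}v\|\le\|\Sigma_\theta\|$.

*Step 3: bounding the gains.* We have $B_{kj}B_{kj}^{\mathsf T}\preceq n\operatorname{Cov}\hat u_k$ and $\|\hat L^{-1}\|\le1/\sigma$. Writing $\|\cdot\|_{S_4}$ for the $\ell^4$ norm of the singular values, we get

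$$\|G^0_{kj}\|_F^2\le Cn,\qquad\|G^0_{kj}\|_{S_4}^4\le Cn^2\|\Sigma_\theta\|_F^2.$$

Obtain $G_{kj}$ from $G^0_{kj}$ by setting all singular values above $\Gamma$ to zero. Then

$$n^{-1}\|G^0_{kj}-G_{kj}\|_F^2\le Cn\|\Sigma_\theta\|_F^2/\Gamma^2.$$

Up to a constant, this bounds the second moment of the defect in the control equation of (8). Lemma 4, applied to $(\hat z,\hat w,v)$, yields

$$\mathbb E_vJ(v,G)\le\mathbb E_\theta\mathcal L(z)+CD_\theta,$$

where

$$D_\theta^2=\mathbb E_\theta\mathcal E_\theta^2+\frac{\mathrm{KL}(\nu_\theta\|\gamma)}n+\frac{n\|\Sigma_\theta\|_F^2}{\Gamma^2}+\varepsilon(1+n\|\Sigma_\theta\|_F^2)+\Gamma^2\varepsilon^2 .$$

*Step 4: removing the randomization.* By (2), $|v|\le\|v\|_{L^2}+1$ except with probability $P\le\exp(-1/(2\|\Sigma_\theta\|))$. Since $\|\Sigma_\theta\|\le C$, we have $(1-P)^{-1}\le1+C\|\Sigma_\theta\|^{1/2}$. By (10), this is at most $1+CD_\theta$.

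Costs are nonnegative, and $\mathbb E_vJ(v,G)\le C$ by the moment bound in the proof of Lemma 4. So some fixed $v$ with $|v|\le C$ has $J(v,G)\le\mathbb E_vJ(v,G)+CD_\theta$. Therefore, for almost every $\theta$,

$$J_\Gamma\le\mathbb E_\theta\mathcal L(z)+CD_\theta .$$

By (11) and (12), $\mathbb ED_\theta^2\le C(\Gamma\varepsilon+\Gamma^{-1}+\Gamma^2\varepsilon^2)\le C/\Gamma$. Averaging over $\theta$ gives $J_\Gamma\le J(\pi)+C\Gamma^{-1/2}$. Take the infimum over $\pi$. □

*Theorem 2 (Bayes optimality):* Let Assumption 1 hold. With probability at least $1-Ce^{-n}$ over the training data, the following is true whenever $\varepsilon_0\le1$. For $\Gamma=\varepsilon^{-1/3}$,

$$\Big|V^*-\min_{\Pi_\Gamma}\hat J\Big|\le C\varepsilon^{1/6}.$$

Moreover, for $0\le\delta\le1$, every $\hat\pi\in\Pi_\Gamma$ with $\hat J(\hat\pi)\le\min_{\Pi_\Gamma}\hat J+\delta$ satisfies

$$J(\hat\pi)\le V^*+\delta+C\varepsilon^{1/6}.$$

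The term $C\varepsilon^{1/6}$ tends to zero as $n\to\infty$ if $N=o(n^2)$.

*Proof:* By Lemma 1, the data are regular with the stated probability. Theorem 1 and Lemma 6 give, for $1\le\Gamma\le\varepsilon^{-1/2}$,

$$\min_{\Pi_\Gamma}\hat J\le J_\Gamma+C\Gamma\sqrt\varepsilon\le V^*+C(\Gamma^{-1/2}+\Gamma\sqrt\varepsilon).\tag{15}$$

Conversely, $|\hat\pi|^2\le C\hat J(\hat\pi)\le C(\hat J(0)+1)\le C$. So Theorem 1 applies to $\hat\pi$, and

$$V^*\le J(\hat\pi)\le\hat J(\hat\pi)+C\Gamma\sqrt\varepsilon.$$

Combine these bounds with $\Gamma=\varepsilon^{-1/3}$. □

The policies (7) evaluate $\bar f$ online. At the price of a slower rate, the controller can be made linear in the states.

*Corollary 1:* Under the conditions of Theorem 2, there is a policy

$$u_k=v_k+\sum_{j\le k}\Lambda_{kj}(x_j-\mu_j^x)\tag{16}$$

whose cost is at most $V^*+C\varepsilon^{1/(4H+6)}$.

*Proof:* Take $\Gamma=\varepsilon^{-1/(2H+3)}$. Let $(v,G)$ minimize $\hat J$ on $\Pi_\Gamma$, and let $\hat z$ be its belief process. By (15), $\mathbb E\mathcal L(\hat z)\le V^*+C\Gamma^{-1/2}$. Use the control law

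$$u_k=v_k+\sum_{j<k}G_{kj}\big(x_{j+1}-\ell_j(z_j)\big).$$

Eliminating the earlier controls puts it in the form (16). The process $\hat z$ satisfies this law exactly.

Let $z$ be the resulting true trajectory, and take $\mathcal G$ and $\delta_k$ as in Lemma 4. We have $\delta_1=0$, and $\delta_{k+1}\le C\Gamma(\delta_k+\mathcal E(\hat z))$ on $\mathcal G$. Everywhere, $|z|\le C\Gamma^H(1+|w|)$. As in Theorem 1, both $\|\mathcal E(\hat z)\|_{L^2}$ and $\mathbb P(\mathcal G^c)^{1/4}$ are at most $C\Gamma\sqrt\varepsilon$. Thus

$$\|z-\hat z\|_{L^2}\le C\Gamma^{H+1}\sqrt\varepsilon=C\Gamma^{-1/2},$$

and the expected costs differ by at most $C\Gamma^{-1/2}$. □

*Remark 1:* Regularity concerns only the GP and its data. The results therefore hold simultaneously for all affine parts, initial states, and costs allowed by Assumption 1, even if these are chosen after training.

### D. Relation to Existing Works

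*Inference.* Hewing *et al.* [5] showed that successive GP evaluations must be treated as correlated, and proposed a linearization that does so. Their scheme is the closest predecessor of (8). It corresponds to setting $\rho_k=1$ and keeping only the first term in the bracket of (6). Other work gives quadrature bounds [10], probabilistic tubes [11], a relative entropy diagnostic [12], and one-step Wasserstein bounds for Gaussian filters [13]. Theorem 1 covers the whole posterior trajectory, with an error that vanishes as $n$ grows.

*Control.* Gaussian approximations to dual control go back to Tse, Bar-Shalom, and Meier [14]. Klenske and Hennig [15] extended them to GPs, without a bound on the loss of optimality. For known dynamics, local feedback is justified by small-noise expansions [16], [17]. Jackson and Lacker [18] proved near-optimality of distributed controls in high dimension, again for known dynamics. Urbani [19] studied disordered control problems by methods of statistical physics. We know of no earlier result showing that Gaussian belief planning attains the Bayes-optimal value for nonlinear GP dynamics with uncertainty of order one.

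*High-dimensional kernels.* Kernel methods are known to behave linearly on well-spread independent inputs, with linear [20] or subquadratic [21] sample sizes. This equivalence can fail for structured inputs [22]. Here both the training inputs and the test distribution may be chosen adaptively. Benning and Döring [23] obtained deterministic limits for fixed gradient span algorithms on Gaussian random functions, under the same scaling as ours.

*Proof techniques.* The noisy observation in Lemma 5 comes from [7], [8], and the coupling in Lemma 6 from [4], [9]. A related square-root tradeoff appears in the rounding method of Barak, Kothari, and Steurer [24]. Our additions are the closure (5), (6), its accuracy on localized components of arbitrary laws, and the construction of a causal policy from such a component.

## V. Analytical Evaluation

In this section, $m=n$, $H=3$, $\sigma=\sigma_f=1$, and $x_1=0$. The function $f$ depends on the state alone or on the control alone, with unit length scales. The cost is $|x_3-x^{\rm goal}|^2+\sum_k|u_k|^2$, and we set $u_3=0$, which is optimal.

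### A. Sharpness of the Data Threshold

Take $x^{\rm goal}=0$ and

$$x_2=\xi_1,\qquad x_3=u_2+f(x_2)+\xi_2 .$$

Let the training states $X_1,\dots,X_N$ be independent $\mathcal N(0,I/n)$ vectors. Let $\mathrm{Gap}$ be the least value of $J(\pi)-V^*$ over policies for which $u_2$ is affine in $x_2$, with arbitrary data-dependent coefficients. This class contains both (7) and (16).

*Theorem 3:* There is a universal $c>0$ such that $\mathbb E\,\mathrm{Gap}\ge c\min(1,N/n^2)$. If $N\ge\delta n^2$ with $0<\delta\le1$, then $\mathrm{Gap}\ge c\delta/2$ with probability at least $(c\delta)^2/3$.

*Proof:* Given $x_2$, the expected remaining cost is $2|u_2+\bar f(x_2)/2|^2$ plus a term that does not involve $u_2$. Hence $\mathrm{Gap}$ is half the squared distance from $\bar f$ to the affine maps in $L^2(\mathcal N(0,I/n))$.

Let $x^{(a)}$ denote coordinate $a$ of $x$. The functions $h(x)=nx^{(a)}x^{(b)}$, $a<b$, are orthonormal and orthogonal to all affine functions. For independent standard normal variables $U,U'$,

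$$\mathbb Ee^{-(U-U')^2/(2n)}=(1+2/n)^{-1/2},\qquad \mathbb E\big[UU'e^{-(U-U')^2/(2n)}\big]=\frac{(1+2/n)^{-1/2}}{n+2}.$$

So, for each such $h$ and independent $X,X'\sim\mathcal N(0,I/n)$,

$$\lambda:=\mathbb E[\mathbf k(X,X')h(X)h(X')]=\frac{(1+2/n)^{-n/2}}{(n+2)^2}\in\Big[\frac1{4en^2},\frac1{n^2}\Big].$$

Let $F$ be the coefficient of $\sqrt nf^{(i)}$ along $h$, and put $O=\sqrt n\sum_jY_j^{(i)}h(X_j)$. Then $\mathbb E[FO]=N\lambda$ and $\mathbb EO^2=2N+N(N-1)\lambda$. Since $O$ is a function of the data, the Cauchy–Schwarz inequality gives

$$\mathbb E\big(\mathbb E[F\mid\text{data}]\big)^2\ge\frac{N\lambda^2}{2+N\lambda}.$$

The corresponding coefficient of $\bar f^{(i)}$ is $n^{-1/2}\mathbb E[F\mid\text{data}]$. Summing over $i$ and $a<b$ by Bessel's inequality,

$$\mathbb E\,\mathrm{Gap}\ge\frac12\binom n2\frac{N\lambda^2}{2+N\lambda}\ge c\min(1,N/n^2).$$

By Jensen's inequality, $\mathbb E\,\mathrm{Gap}^2\le\frac14\mathbb E|f(X)|^4\le\frac34$. The Paley–Zygmund inequality gives the last claim. □

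### B. Comparison With Moment Matching

Take $N=0$, $x^{\rm goal}=0$, and $x_{k+1}=x_k+u_k+f(x_k)+\xi_k$. If $u_1=0$, then (6) gives $\hat S_{11}=\hat S_{22}=2$ and $\hat S_{12}=1/e$. Table I lists the predicted costs of zero control. By Theorem 1, the last entry is the limit of the true cost.

**TABLE I. Predicted cost of zero control, for every $n$**

| Moment matching [2], [3] | Correlated linearization [5] | Recursion (8) |
|---|---|---|
| $4$ | $6$ | $4+2/e$ |

The error also affects the controller. The moment-matched model is a linear-quadratic problem with independent disturbances, whose optimal feedback is $u_1=0$, $u_2=-x_2/2$. Using $u_2=-\frac12(1+\frac1{2e})x_2$ instead lowers $\hat J$ by $1/(4e^2)$. By Theorem 1, even the global optimum of the moment-matched model is suboptimal by a constant.

### C. Active Exploration

Take $N=0$, $x^{\rm goal}\ne0$, and

$$x_2=f(u_1)+\xi_1,\qquad x_3=u_2+f(u_2)+\xi_2.$$

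The first control is useful only for the information it provides. With $G=G_{21}$,

$$\hat J=|v_2-x^{\rm goal}|^2+|v_1|^2+|v_2|^2+2+\frac{4\|G\|_F^2}n+\frac{2\operatorname{tr}G}n\exp\Big(-\frac{\|G\|_F^2}n-\frac{|v_1-v_2|^2}2\Big).$$

By the Cauchy–Schwarz inequality, a minimizing $G$ is a nonpositive multiple of $I$. It is nonzero, since a small negative multiple improves on $G=0$. The minimum thus depends on $|x^{\rm goal}|$ but not on $n$.

If $v_1=0$ at a minimizer, stationarity in $v_1$ forces $v_2=0$. Stationarity in $v_2$ then forces $x^{\rm goal}=0$, a contradiction. The deterministic problem therefore pays for a probing action, in every dimension.

## VI. Discussion and Conclusion

With $o(n^2)$ training transitions, Bayes-optimal control of the GP system (1) reduces asymptotically to deterministic trajectory optimization over Gaussian beliefs. This justifies the architecture of PDDP in that regime, provided that moment matching is replaced by (8) and the feedback has memory. At order $n^2$, the data reveal enough curvature for nonlinear feedback to gain a constant.

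The results have several limits. The problem (9) is nonconvex, and we do not prove that a local optimizer finds its global minimum. The horizon, including any resets, is fixed, and the constants grow rapidly with $H$ and $\kappa$. The bounds are therefore not informative for systems as small as those tested in [2]. The threshold $n^2$ is sharp, but we make no such claim for the error exponents. We also assume a correct prior, a kernel shared by all outputs, isotropic noise, an affine known part, and unconstrained controls. Horizons that grow with $n$, over which the Jacobian itself is learned online, remain open.

## Appendix: Proof of Lemma 1

Process the training data in order. Starting from $P_0=I$, define

$$\psi_i=\frac{P_{i-1}\phi(Z_i)}{\sqrt{\sigma^2+\langle\phi(Z_i),P_{i-1}\phi(Z_i)\rangle}},\qquad P_i=P_{i-1}-\psi_i\otimes\psi_i .$$

The sequential GP update gives $T^*T=\sum_i\psi_i\otimes\psi_i$ and $M=\sum_i\omega_i\otimes\psi_i$. Here $\omega_i$ is the normalized innovation of $Y_i$. Given the earlier data and $Z_i$, the vector $\psi_i$ is fixed and $\omega_i\sim\mathcal N(0,I/n)$. Thus, for every real $\lambda$ and every fixed Hilbert–Schmidt map $B$ from the feature space to $\mathbb R^n$,

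$$\mathbb E\exp\Big(\lambda\langle B,M\rangle-\frac{\lambda^2}{2n}\|BT^*\|_F^2\Big)=1.\tag{17}$$

*Part a).* Since $\|T\|\le1$, the variable $\langle B,M\rangle$ is sub-Gaussian with variance proxy $\|B\|_F^2/n$. Dudley's inequality [25, Theorem 8.1.6] then gives the following for any set $\mathcal B$ containing $0$, with covering numbers $\mathsf N(\eta)$ in $\|\cdot\|_F$. With probability at least $1-2e^{-u^2}$,

$$\sup_{B\in\mathcal B}|\langle B,M\rangle|\le\frac C{\sqrt n}\Big(\int_0^\infty\sqrt{\log\mathsf N(\eta)}\,d\eta+u\operatorname{diam}\mathcal B\Big).$$

Let $\mathcal B$ consist of the maps $o\otimes D^j\phi(y)[h_1,\dots,h_j]$ with $j\le2$, $|y|\le R$, and $|o|,|h_i|\le1$. These maps are bounded by $C$ and are $C$-Lipschitz in at most $Cn$ parameters. So $\operatorname{diam}\mathcal B\le C$, and $\mathsf N(\eta)\le(CR/\eta)^{Cn}$ for $\eta$ below the diameter. Take $u^2=nR$ and a union bound over integers $R\ge1$. With probability at least $1-Ce^{-n}$, we get $\|D^j\bar f(y)\|\le C\sqrt R$ for all such $R$ and $|y|\le R$. This proves a).

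*Part b).* Fix integers $R,l\ge1$ and put $\eta_l=2^{-l}$. Take an $\eta_l$-net of the triples $(y,\mu,\rho)$ and a $\frac12$-net of the unit vectors $o\in\mathbb R^n$. Their product has at most $e^{C_Rnl}$ elements.

Apply (17) with $B=o\otimes r$ and $\lambda=n\sqrt l/\eta_l$. By Markov's inequality and a union bound, with probability at least $1-e^{-nRl}$, all net points satisfy

$$\langle o,Mr\rangle\le\sqrt l\,\Big(\frac{|Tr|^2}{2\eta_l}+C_R\eta_l\Big).$$

The failure probabilities, summed over $R$ and $l$, are at most $Ce^{-n}$.

On the event in a), both $r$ and $Mr$ are $C_R$-Lipschitz in $(y,\mu,\rho)$. Passing from the nets to all points gives, for every $l$,

$$|Tr|\le\eta_l\quad\Longrightarrow\quad|Mr|\le C_R\,\eta_l\sqrt l .$$

Given $\eta\in(0,1]$, put $b=\max(|Tr|,\eta)$. If $b>\frac12$, the claim follows from $|Mr|\le C_R$. Otherwise choose $l$ with $\eta_l/2<b\le\eta_l$. Then $l\le C\log(e/\eta)$, and so $|Mr|^2\le C_Rb^2\log(e/\eta)$. □

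## References

[1] A. A. Feldbaum, "Dual control theory I–IV," *Autom. Remote Control*, vols. 21–22, 1960–1961.

[2] Y. Pan, G. I. Boutselis, and E. A. Theodorou, "Efficient reinforcement learning via probabilistic trajectory optimization," *IEEE Trans. Neural Netw. Learn. Syst.*, 2018, doi: 10.1109/TNNLS.2017.2764499.

[3] M. P. Deisenroth, D. Fox, and C. E. Rasmussen, "Gaussian processes for data-efficient learning in robotics and control," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, 2015.

[4] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[5] L. Hewing, E. Arcari, L. P. Fröhlich, and M. N. Zeilinger, "On simulation and trajectory prediction with Gaussian process dynamics," in *Proc. L4DC*, 2020.

[6] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

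[7] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

[8] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," arXiv:2109.00709, 2021.

[9] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[10] J. Vinogradska *et al.*, "Stability of controllers for Gaussian process forward models," in *Proc. ICML*, 2016.

[11] K. Polymenakos *et al.*, "Safety guarantees for planning based on iterative Gaussian processes," arXiv:1912.00071, 2019.

[12] A. D. Ialongo, M. van der Wilk, and C. E. Rasmussen, "Closed-form inference and prediction in Gaussian process state-space models," arXiv:1812.03580, 2018.

[13] T. Karvonen and S. Särkkä, "Wasserstein bounds for non-linear Gaussian filters," arXiv:2503.21643, 2025.

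[14] E. Tse, Y. Bar-Shalom, and L. Meier, "Wide-sense adaptive dual control for nonlinear stochastic systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[15] E. D. Klenske and P. Hennig, "Dual control for approximate Bayesian reinforcement learning," *J. Mach. Learn. Res.*, vol. 17, 2016.

[16] W. H. Fleming, "Stochastic control for small noise intensities," *SIAM J. Control*, vol. 9, 1971.

[17] M. N. G. Mohamed *et al.*, "On the feedback law in stochastic optimal nonlinear control," arXiv:2004.01041, 2020.

[18] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv:2301.02901, 2023.

[19] P. Urbani, "Disordered high-dimensional optimal control," arXiv:2101.00920, 2021.

[20] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, vol. 38, 2010.

[21] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Ann. Statist.*, vol. 49, 2021.

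[22] M. Sahraee-Ardakan *et al.*, "Kernel methods and multi-layer perceptrons learn linear models in high dimensions," arXiv:2201.08082, 2022.

[23] F. Benning and L. Döring, "Gradient span algorithms make predictable progress in high dimension," *J. Mach. Learn. Res.*, vol. 27, 2026.

[24] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," in *Proc. STOC*, 2017.

[25] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
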